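\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\bU}{\mathbf U}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde E}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\centerline{\LARGE\bf On the Keating--Snaith asymptotics of}
\medskip
\centerline{\LARGE\bf large shuffled unitary matrices}
\bigskip\bigskip

\begin{quote}
Let $U$ be obtained from a deterministic $n\times n$ unitary $W$ by permuting
its rows uniformly at random and multiplying them by independent uniform phases.
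Put $q_p=n^{-1}\sum_{i,j}|W_{ij}|^{2p}$ and assume that $q_2$ stays bounded away
from $1$. For every fixed real $s>-1/2$ we prove that
\[
E|\det(I-U)|^{2s}\sim\prod_{p\ge2}(1-q_p)^{-\binom sp^2}\,
\frac{G(1+s)^2}{G(1+2s)}\,n^{s^2},
\]
where $G$ is the Barnes function. More generally, we obtain Fisher--Hartwig
asymptotics at finitely many fixed points, under an integrability condition on
the exponents. Under the same assumption on $q_2$, the analogue of the
Keating--Snaith moment conjecture, with an Abel summed Euler product, holds in
probability for quantum graphs on random directed regular graphs of any fixed
degree $d\ge2$.
\end{quote}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A Haar unitary keeps its distribution when it is multiplied by any fixed
unitary, but computations often use much less invariance. Diaconis and
Shahshahani \cite{DS} proved that the traces of its powers are asymptotically
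normal and independent. Petz and R\'effy \cite{PR} derived this from the
invariance under permutations and diagonal unitaries, together with the
orthogonality of the rows and the small size of the entries. One may therefore
ask how much of the asymptotic theory is due to this smaller symmetry.

Let $W$ be a deterministic $n\times n$ unitary. Let $\sigma$ be a uniform
permutation and let $\zeta_1,\dots,\zeta_n$ be uniform on the unit circle, all
independent. We call the matrix with entries
\[
U_{jb}=\zeta_jW_{\sigma(j)b}
\]
a \emph{shuffled unitary}. Put $q_p=n^{-1}\sum_{i,j}|W_{ij}|^{2p}$. Then
$1=q_1\ge q_2\ge\cdots$, and $q_2=1$ exactly when each row of $W$ has a single
non-zero entry. Our only assumption on $W=W_n$ is that, for a fixed $\delta>0$,
\begin{equation}\label{q}
q_2\le1-\delta .
\end{equation}

The traces of all powers enter the characteristic polynomial together, since
$\log\det(I-zU)=-\sum_\ell z^\ell\Tr U^\ell/\ell$. Keating and Snaith \cite{KS}
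showed that for a Haar unitary the mean of $|\det(I-U)|^{2s}$ is asymptotic to
$g(s)n^{s^2}$, where
\[
g(\alpha)=\frac{|G(1+\alpha)|^2}{G(1+2\re\alpha)}
\]
and $G$ is the Barnes function. They conjectured that the moments of the Riemann
zeta function contain the same constant, multiplied by an Euler product. We
prove this factorization for shuffled unitaries. Under (\ref{q}), for every
fixed $s>-1/2$,
\begin{equation}\label{main}
E|\det(I-U)|^{2s}=(1+o(1))\prod_{p\ge2}(1-q_p)^{-\binom sp^2}\,g(s)\,n^{s^2}.
\end{equation}
If $q_2\to0$, as for Fourier and Hadamard matrices, the product tends to $1$.
If $W$ is a direct sum of $2\times2$ blocks with entries of modulus $2^{-1/2}$,
then $q_p=2^{1-p}$, and the fourth moment is asymptotic to $n^4/6$, twice the
Haar value. Both restrictions are natural. For $s\le-1/2$ the moment is
infinite by rotation invariance. If $q_2\to1$ and $s\ne0,1$, then it is of
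larger order than $n^{s^2}$ (Theorem \ref{sharp}).

In Sect.~2 we state a version of (\ref{main}) for several fixed points, and we
factor the determinant into the determinant of a large truncation and that of a
small return matrix. The first factor gives the power of $n$ and the infinite
product (Sect.~3). In Sect.~4 we show that the coordinates of approximate
eigenvectors are asymptotically normal. In Sect.~5 this is used to prove that
the return matrix becomes Haar distributed, which gives $g(s)$. In Sect.~6 the
permutation is frozen and only the phases are averaged. The method gives no
rate of convergence.

For Haar unitaries our expectations are Toeplitz determinants with
Fisher--Hartwig singularities, whose asymptotics go back to Widom \cite{W} and
Basor \cite{B}. Integer moments have been treated in other settings by
algebraic methods, for example for Wigner matrices \cite{Sh} and for quadratic
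$L$-functions over large finite fields \cite{BDPW,MPPR}. Inside the disc of
convergence, products over random cycles appear in the work of Coste, Lambert
and Zhu \cite{CLZ} on sums of permutation matrices. That randomly signed and
permuted Hadamard matrices can replace Haar unitaries in asymptotic freeness
was shown by Anderson and Farrell \cite{AF}.

Several ideas of the proof come from earlier work. The factorization is the one
used for Haar measure by Neretin \cite{N} and by Bourgade, Hughes, Nikeghbali and
Yor \cite{BHNY}. There the factors are independent, which is no longer true
here. Sect.~4 is an analogue of the theorem of Backhausz and Szegedy \cite{BS}
on almost eigenvectors of random regular graphs. Like theirs, it rests on a
first moment count, and it also uses the Fourier distance of \cite{GTW}. The
separation of short orbits from nearby eigenvalues resembles the hybrid product
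of Gonek, Hughes and Keating \cite{GHK}.

When $W$ is block diagonal, $U$ is the evolution operator of a quantum graph
\cite{KoS,T1} on a random directed graph, and $\det(I-U)$ is its secular
function. Second moments of secular functions were studied in \cite{KoS,T2}.
Recent rigorous work treats mesoscopic statistics of random quantum graphs
\cite{MO} and local statistics of adjacency matrices of fixed degree
\cite{HHW,OA}. Limit theorems of that kind do not determine the moments
(\ref{main}), which for $s\ne0$ are carried by events of probability
$n^{-s^2+o(1)}$. We know of no earlier proof of the Keating--Snaith formula for
all real moments of a family of quantum graphs.

\section{Shuffled unitary matrices}

We assume (\ref{q}) unless the contrary is stated, and $n\to\infty$, possibly
along a subsequence. Constants $c,C>0$ may depend on $\delta$ and on the
parameters which are held fixed, but not on $n$ or $W$. The operator norm is
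$\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. If $A$ is a
contraction with eigenvalues $\lambda_i\ne1$, then
$\log\det(I-A)=\sum_i\log(1-\lambda_i)$ with principal logarithms. This defines
the complex powers of $\det(I-A)$.

Fix complex numbers $\alpha_k$ and $z_k$ with $0<|z_k|\le1$, $1\le k\le K$, and
a partition of $\{1,\dots,K\}$ into \emph{families}. Let
\[
(U_k)_{jb}=\zeta_{kj}W_{\sigma(j)b}.
\]
These shuffled unitaries share the permutation. Their phases are equal within a
family and independent for different families. We call $k$ a \emph{boundary
index} if $|z_k|=1$, and we make the following assumption.
\begin{itemize}
\item[(A)] The boundary indices of each family have distinct $z_k$, and the sum
of $\min(\re\alpha_k,0)$ over them is larger than $-1/2$.
\end{itemize}
For a $K$-tuple $V=(V^k)$ of contractions put
\[
Y(V)=\prod_k\bigl|\det(I-V^k)^{\alpha_k}\bigr|^2,
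\qquad\text{and let}\quad Y=Y(z_1U_1,\dots,z_KU_K).
\]

A pair $\mu,\nu$ of $K$-tuples of non-negative integers is \emph{balanced} if
$\mu$ and $\nu$ have the same sum on each family. We write $|\mu|=\sum\mu_k$,
$z^\mu=\prod z_k^{\mu_k}$ and
\[
c_{\mu\nu}=\prod_k\binom{\alpha_k}{\mu_k}\binom{\bar\alpha_k}{\nu_k},\qquad
x_{\mu\nu}=q_{|\mu|}z^\mu\bar z^\nu .
\]
A non-zero balanced pair is \emph{regular} unless $\mu=\nu$ is the unit vector
$e_k$ of a boundary index. By (\ref{q}) and (A), $|1-x_{\mu\nu}|\ge c$ for all
regular pairs. Put
\[
\cA=\prod_{(\mu,\nu)\ \mathrm{regular}}(1-x_{\mu\nu})^{-c_{\mu\nu}},\qquad
\kappa=\sum_{|z_k|=1}|\alpha_k|^2 .
\]

\begin{theorem}\label{FH}
Assume {\rm(\ref{q})} and {\rm(A)}, with $\alpha_k$ and $z_k$ fixed. Then
\[
EY=(1+o(1))\,\cA\,n^\kappa\prod_{|z_k|=1}g(\alpha_k).
\]
\end{theorem}

Formula (\ref{main}) is the case $K=1$, $z_1=1$, $\alpha_1=s$. The factors of
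$\cA$ with $|\mu|=1$ are the classical Fisher--Hartwig factors
$(1-z_k\bar z_l)^{-\alpha_k\bar\alpha_l}$. The proof is completed in Sect.~5.
The first lemma shows, in particular, that $\log\cA$ is bounded.

\begin{lemma}\label{local}
The sum of $|c_{\mu\nu}z^{\mu+\nu}|$ over the balanced pairs is finite. Let
$|b_k|\le|z_k|$, $|b|=\max_k|b_k|$ and
$w=\prod_k|(1-\zeta_kb_k)^{\alpha_k}|^2$, where the uniform phases $\zeta_k$ are
equal within families and otherwise independent. Then
\[
Ew=\sum_{\mathrm{balanced}}c_{\mu\nu}b^\mu\bar b^\nu,\qquad
1\le Ew\le1+C|b|^2,\qquad E|w-1|\le C|b|,
\]
and $|w-1|\le C|b|$ if $|b|\le1/2$. Moreover, there is $\eta\in(0,1/2)$ such that
$E(w|1-\zeta_kb_k|^{-2\eta})\le C$ for all $k$, and {\rm(A)} holds for the
exponents $(1+\eta)\alpha_k$.
\end{lemma}

\begin{proof}
Choose $\beta_k>0$ such that $\beta_k\ge-\re\alpha_k$ for boundary indices and
the sum $\beta$ of the $\beta_k$ over any family is less than $1/2$. Then
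$|\binom{\alpha_k}pz_k^p|\le C(p+1)^{\beta_k-1}$. The convolution of these
sequences over a family is $O((p+1)^{\beta-1})$, which is square summable. This
is the first claim, and Parseval's formula gives the statements on $Ew$. For
$|b|\le1/2$ the bound on $|w-1|$ is clear, and for $|b|>1/2$ we use $Ew\le C$.
Finally $w\le C\prod_k|1-\zeta_kb_k|^{-2\beta_k}$, and
$\sup_{|a|\le1}E|1-\zeta_1a|^{-t}$ is finite for $t<1$. H\"older's inequality
gives the last estimate for small $\eta$.
\end{proof}

Let $A$ be a contraction such that no principal minor of $I-A$ vanishes. This
holds almost surely for $z_kU_k$, because the minors are polynomials in the
phases with constant term $1$. Let $J$ be a set of indices with complement
$\bar J$. Every $v\in\C^J$ has a unique extension $\psi=\Psi v\in\C^n$ with
$\psi_J=v$ and $(A\psi)_{\bar J}=\psi_{\bar J}$. We call $\Psi$ the
\emph{extension matrix} of $A$ and $J$. The \emph{return matrix} is defined by
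$A[J]v=(A\psi)_J$, that is,
\[
A[J]=A_{JJ}+A_{J\bar J}(I-A_{\bar J\bar J})^{-1}A_{\bar JJ}.
\]
Since $|A[J]v|^2=|A\psi|^2-|\psi_{\bar J}|^2$, we have $\|A[J]\|\le\|A\|$, and
$A[J]$ is unitary if $A$ is. The matrix $I-A[J]$ is a Schur complement in
$I-A$. Hence $(A[J])[J']=A[J']$ for $J'\subset J$, and
\begin{gather}
(I-A[J])^{-1}=\bigl((I-A)^{-1}\bigr)_{JJ},\label{schur}\\
\log\det(I-A)=\log\det(I-A_{\bar J\bar J})+\log\det(I-A[J]).\label{split}
\end{gather}
The branches in (\ref{split}) agree by continuity along $tA$, $0\le t\le1$.

Let $j_1,\dots,j_n$ be a uniform ordering of the indices, independent of
everything else. Put $J_m=\{j_1,\dots,j_m\}$ and $V_m^k=(z_kU_k)[J_m]$, with rows
and columns in this order. We reveal the rows in the order $j_n,j_{n-1},\dots$.
Thus $\cF_m$ is the $\sigma$-field generated by $j_l$, $\sigma(j_l)$ and
$\zeta_{kj_l}$ for $l>m$. The formula for $A[J]$ shows that
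\[
(V^k_m)_{jb}=\zeta_{kj}(S_m^k)_{\sigma(j)b},
\]
where $S_m^k$ is an $\cF_m$-measurable matrix with rows indexed by $\sigma(J_m)$
and columns by $J_m$. We have $S_n^k=z_kW$ and $\|S_m^k\|\le|z_k|$, and $S_m^k$
is unitary for a boundary index.

Given $\cF_m$, the column $j=j_m$, the row $i=\sigma(j)$ and the phases
$\zeta_k=\zeta_{kj}$ of the families are independent and uniform. Put
$B_k=(S^k_m)_{ij}$ and $|B|=\max_k|B_k|$. Then $E(|B|^2\mid\cF_m)\le K/m$ and
\begin{equation}\label{step}
(S^k_{m-1})_{ab}=(S^k_m)_{ab}+\frac{\zeta_k}{1-\zeta_kB_k}(S^k_m)_{aj}(S^k_m)_{ib}
\qquad(a\ne i,\ b\ne j).
\end{equation}
Let $w_m=\prod_k|(1-\zeta_kB_k)^{\alpha_k}|^2$ and
$\Lambda_m=E(w_m\mid\cF_m)$. By (\ref{split}),
\begin{equation}\label{prod}
Y=Y_{>M}\,Y(V_M),\qquad Y_{>M}=\prod_{m>M}w_m,\qquad Y(V_M)=\prod_{m\le M}w_m .
\end{equation}
Here $Y_{>M}$ is the value of $Y(\cdot)$ at the truncations obtained by deleting
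the rows and columns in $J_M$. Lemma \ref{local} gives $1\le\Lambda_m\le1+C/m$,
and the same holds for the exponents $(1+\eta)\alpha_k$. Therefore
\begin{equation}\label{crude}
E(Y(V_M)\mid\cF_M)\ge1,\qquad E(Y(V_M)^{1+\eta}\mid\cF_M)\le(M+1)^C
\qquad(M\le n).
\end{equation}
If $K=1$, $\alpha_1=1$ and $|z_1|=1$, then $\Lambda_m=1+1/m$, so that
\begin{equation}\label{second}
E|\det(I-zU)|^2=n+1\qquad(|z|=1).
\end{equation}

Besides the original probability $P$ we use two others,
\[
dP^*=\frac Y{EY}\,dP,\qquad d\tP=\prod_{m=1}^n\frac{w_m}{\Lambda_m}\,dP .
\]
Under $P^*$ the ordering is still uniform and independent of the matrices.
Under $\tP$ the step (\ref{step}) has conditional density $w_m/\Lambda_m$, and
$EY_{>M}=\tE\prod_{m>M}\Lambda_m$.

\section{Asymptotics of the truncated determinant}

In this section the constants do not depend on $m$ or $M$. For a non-zero
balanced pair put
\[
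y(m)=y_{\mu\nu}(m)=\frac1{m^2}\sum_{a,b}\prod_k
(S_m^k)_{ab}^{\mu_k}\,\overline{(S_m^k)}_{ab}^{\,\nu_k}.
\]
Then $|y(m)|\le1/m$ and $y(n)=x_{\mu\nu}/n$, and by Lemma \ref{local}
\begin{equation}\label{Lambda}
\Lambda_m=1+\frac\kappa m+\sum_{\mathrm{regular}}c_{\mu\nu}y_{\mu\nu}(m).
\end{equation}
Each $y_{\mu\nu}$ approximately satisfies an equation which does not involve
the others.

\begin{lemma}\label{drift}
Fix a non-zero balanced pair. For every unitary $W$ and $2\le m\le n$,
\[
y(m-1)=y(m)+y(m)^2+\xi_m+O(m^{-5/2}),
\]
where $\xi_m$ is $\cF_{m-1}$-measurable, $\tE(\xi_m\mid\cF_m)=0$ and
$|\xi_m|\le Cm^{-2}$.
\end{lemma}

\begin{proof}
Write $Q=m^2y(m)=\sum_{a,b}\prod_{t=1}^{2|\mu|}X^t_{ab}$, where each $X^t$ is
one of the $S_m^k$ or its complex conjugate. Let $Q'=(m-1)^2y(m-1)$. By Schur's
theorem, an entrywise product of contractions is a contraction. Hence the
multilinear form $\sum_{a,b}\prod_tX^t_{ab}$ is bounded by the trace norm of any
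one argument times the operator norms of the others. When $S^k_{m-1}$ is padded
with zeros, it differs from $S_m^k$ by a matrix of rank at most $3$ and norm at
most $2$. Thus $|Q'-Q|\le C$, and
$\xi_m=y(m-1)-\tE(y(m-1)\mid\cF_m)$ is $O(m^{-2})$.

By Lemma \ref{local}, $E(|w_m/\Lambda_m-1|\mid\cF_m)\le Cm^{-1/2}$. So the
conditional mean of $Q'$ can be computed under $P$, with an error
$O(m^{-1/2})$. The matrix $((S^k_m)_{aj}(S^k_m)_{ib})_{a\ne i,b\ne j}$ has rank
at most one and norm at most $1-|B_k|^2$. Therefore omitting the denominator in
(\ref{step}) costs at most $2|B|$ in trace norm, and
\[
Q'=\sum_{a\ne i,\,b\ne j}\ \prod_t\bigl(X^t_{ab}+\theta_tX^t_{aj}X^t_{ib}\bigr)
+O(|B|).
\]
Here each $\theta_t$ is some $\zeta_k$ or $\bar\zeta_k$, and $\prod_t\theta_t=1$
because the pair is balanced.

We expand the product according to the set $T$ of factors in which the second
summand is chosen. Let $X^T$ be the entrywise product of the $X^t$, $t\in T$.
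The term $T=\emptyset$ has mean $(1-1/m)^2Q$. If $T$ contains all factors, the
term is $(\sum_aX^T_{aj})(\sum_bX^T_{ib})+O(|B|)$, and its mean is
$Q^2/m^2+O(m^{-1/2})$. Every other term is, up to a phase and an error
$O(|B|)$, the $(j,i)$ entry of the contraction
$(X^T)^{\top}X^{T^c}(X^T)^{\top}$. A uniformly chosen entry of a contraction has
mean modulus at most $m^{-1/2}$. Consequently
\[
\tE(Q'\mid\cF_m)=(1-1/m)^2Q+Q^2/m^2+O(m^{-1/2}),
\]
and we divide by $(m-1)^2$.
\end{proof}

\begin{lemma}\label{ode}
Fix a regular pair and let $x=x_{\mu\nu}$. There is a random integer $m_*\ge1$
with $\tP(m_*>t)\le C\exp(-ct^{1/3})$ such that
\[
\Bigl|y(m)-\frac x{n-(n-m)x}\Bigr|\le m^{-5/4}\qquad(m_*\le m\le n).
\]
\end{lemma}

\begin{proof}
Denote the fraction by $y_0(m)$. For $0\le t\le1$ we have
$|1-tx|\ge|1-x|/2\ge c$, so $|y_0(m)|\le C/n$. Also
\[
y_0(m-1)-y_0(m)=y_0(m)y_0(m-1)=y_0(m)^2+O(n^{-3}).
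\]
The difference $f=y-y_0$ vanishes at $n$, and Lemma \ref{drift} gives
\[
f(m)=\sum_{l>m}f(l)\bigl(2y_0(l)+f(l)\bigr)+\sum_{l>m}\xi_l+O(m^{-3/2}).
\]
By Azuma's inequality, $|\sum_{l>m}\xi_l|\le m^{-4/3}$ except with
$\tP$-probability at most $2\exp(-cm^{1/3})$. Let $m_*$ be the least integer, not
smaller than a constant $m_0$, such that this bound holds for all $m\ge m_*$.
It has the required tail.

We use downward induction on $m\ge m_*$. If $|f(l)|\le l^{-5/4}$ for $l>m$, then
$\sum_{l>m}|2y_0(l)+f(l)|\le C$. The discrete Gronwall inequality yields
$|f(m)|\le Cm^{-4/3}$, with $C$ independent of $m_0$. This is at most $m^{-5/4}$
if $m_0$ is large.
\end{proof}

\begin{theorem}\label{trunc}
Under {\rm(\ref{q})} and {\rm(A)},
\[
\lim_{M\to\infty}\limsup_{n\to\infty}
\left|\frac{EY_{>M}}{\cA\,(n/M)^\kappa}-1\right|=0 .
\]
Moreover, $P^*(\Omega)\le C\tP(\Omega)^{1/2}$ for every event $\Omega$.
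\end{theorem}

\begin{proof}
Put $R_M=\sum_{M<m\le n}(\log\Lambda_m-\kappa/m)-\log\cA$. Then
\[
EY_{>M}=\cA\exp\Bigl(\kappa\sum_{M<m\le n}\frac1m\Bigr)\tE e^{R_M},\qquad
\frac{dP^*}{d\tP}=\frac{e^{R_0}}{\tE e^{R_0}} .
\]
We insert (\ref{Lambda}) into $\log\Lambda_m=\Lambda_m-1+O(m^{-2})$. For
$p\ge2$ let $m_p$ be the maximum of $m_*$ over the regular pairs with
$|\mu|\le p$, and let $\eps_p$ be the sum of $|c_{\mu\nu}z^{\mu+\nu}|$ over the
balanced pairs with $|\mu|>p$. The entries of $S_m^k/z_k$ have modulus at most
$1$. Hence, uniformly in the pairs with $|\mu|\ge2$,
\[
|y_{\mu\nu}(m)|\le C|z^{\mu+\nu}|\sum_ky_{2e_k,2e_k}(m).
\]
Lemma \ref{ode} and the bound $|y(m)|\le1/m$ now show that
$|R_M|\le C+C\log m_2$ for all $M\ge0$. Thus $e^{R_M}$ and $e^{-R_M}$ are
uniformly bounded in $L^2(\tP)$. The second statement follows from the
Cauchy--Schwarz inequality.

For $M\ge1$, comparison with an integral gives
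\[
\sum_{M<m\le n}\frac x{n-(n-m)x}=-\log(1-x)+O(M/n).
\]
So on the event $m_p\le M$ we have $|R_M|\le C_p(M^{-1/4}+M/n)+C\eps_p$. Let
$n$, then $M$, then $p$ tend to infinity. We find that $R_M\to0$ in
$\tP$-probability, and $\tE e^{R_M}\to1$ by uniform integrability.
\end{proof}

The same equation shows what happens when (\ref{q}) fails.

\begin{theorem}\label{sharp}
If $q_2\to1$, $\re\alpha>-1/2$ and $\alpha\ne0,1$, then
$n^{-|\alpha|^2}E|\det(I-U)^\alpha|^2\to\infty$.
\end{theorem}

\begin{proof}
Take $K=1$, $z_1=1$ and $v(m)=1-my_{2,2}(m)\in[0,1]$. Lemma \ref{drift} gives
$\tE v(m-1)\le(1+1/m)\tE v(m)+Cm^{-3/2}$. Since $v(n)\to0$, we have
$\tE v(m)\to0$ uniformly in $m\ge tn$, for each fixed $t\in(0,1)$. All terms in
(\ref{Lambda}) are now non-negative. By Jensen's inequality,
\[
\log EY\ge\sum_m\tE\log\Lambda_m\ge|\alpha|^2\log n+
\Bigl|\binom\alpha2\Bigr|^2\log\frac1t-C-o(1),
\]
where $C$ does not depend on $t$. Let $t\to0$.
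\end{proof}

\section{Asymptotic normality of the eigenvectors}

In this section $m$ is fixed and only the boundary indices are used. Let $H$ be
the direct sum of one copy of $\C^m$ for each of them. Let $Z$ be the unitary on
$H$ which multiplies the $k$th block by $z_k$. Let $\cT$ be the group of
unitaries which multiply each block by a phase, the phases being equal within
families.

An element $x\in H^n$ is a tuple of $n\times m$ matrices $x^k$, with rows
$x_j\in H$. We put $(Wx)_i=\sum_jW_{ij}x_j$, let $Z$ act on each row, and write
$\bU x=(z_kU_kx^k)_k$. Thus
\[
(\bU x)_j=\zeta_j\,(ZWx)_{\sigma(j)},
\]
where the $\zeta_j$ are now independent and uniform in $\cT$. Let
$L(x)=n^{-1}\sum_j\delta_{x_j}$, and let $L^\circ(x)$ be its average under $\cT$.
We write $\dist$ for the bounded Lipschitz distance of probability measures, so
that $\dist(L(x),L(x'))\le\|x-x'\|_2/\sqrt n$.

Let $\cG$ be the closed set of centred, possibly degenerate Gaussian laws on $H$
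which are invariant under $\cT$ and $Z$. Two different blocks either belong to
different families or have different $z_k$. So under a law in $\cG$ the blocks
are independent, circularly symmetric complex Gaussian vectors.

\begin{lemma}\label{iid}
For $R_0,\eps>0$ there is $c_0>0$ with the following property. If $n$ is large
and the rows of $x$ are independent with any common $\cT$-invariant law
$\lambda$, then the event
\[
\|x\|_2\le R_0\sqrt n,\qquad \dist(L^\circ(ZWx),\lambda)\le c_0,\qquad
\dist(L(x),\cG)\ge\eps
\]
has probability at most $e^{-c_0n}$.
\end{lemma}

\begin{proof}
Let $x^R$ be obtained by projecting each row onto the ball of radius $R$. Let
$f$ be real, smooth and compactly supported. The function
$\Gamma(x)=\sum_if((Wx)_i)$ satisfies $\|\nabla\Gamma\|_2^2\le Cn$, and its
Hessian has norm at most $C$. On the product of the balls, changing the $j$th row
alone changes $\Gamma$ by at most $2R|\nabla_j\Gamma|+CR^2$. The squares of these
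bounds sum to at most $C_Rn$.

We use the following inequality \cite[Theorem 6.7]{BLM}. Let $\Gamma$ be a
function of independent variables and $\Gamma_j$ its infimum over the $j$th
variable. If $\sum_j(\Gamma-\Gamma_j)^2\le v$, then
$P(\Gamma-E\Gamma>t)\le e^{-t^2/2v}$. Applying it to $\pm\Gamma$, we see that
$\int f\,dL(Wx^R)$ deviates from its mean by a fixed amount with exponentially
small probability, uniformly in $\lambda$. The same holds for $\int f\,dL(x)$ by
Hoeffding's inequality.

Suppose that the lemma is false. Along a subsequence there are then laws
$\lambda_n$ for which the event, with $c_0$ replaced by $o(1)$, has probability
$e^{-o(n)}$. By a diagonal argument we choose deterministic points $x=x(n)$ in
these events at which all the above deviations tend to zero, for integer $R$ and
a countable dense set of $f$. Passing to a further subsequence, we may assume:
\begin{itemize}
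\item $L(x)$ and $\lambda_n$ converge to the law of a $\cT$-invariant vector $X$
with $E|X|^2<\infty$;
\item for each $R$, the joint empirical law of the rows of $(Wx^R,Wx)$ converges
to the law of a pair $(X'_R,X')$;
\item the measures $n^{-1}\sum_{i,j}|W_{ij}|^2\delta_{|W_{ij}|}$ converge to a
probability measure $\omega$ on $[0,1]$.
\end{itemize}
By (\ref{q}), $\omega\ne\delta_1$. By the choice of $x$, the law of $X'_R$ is the
limit of
\begin{equation}\label{mix}
\frac1n\sum_i\operatorname{Law}\Bigl(\sum_jW_{ij}X_{n,j}^R\Bigr),
\end{equation}
where the $X_{n,j}$ are independent with law $\lambda_n$.

We first show that the large rows of $x$ have no effect. The measures
(\ref{mix}) are $\cT$-invariant, have the covariance of $X_{n,1}^R$, and have
bounded fourth moments. So $X'_R$ is $\cT$-invariant and has the covariance of
$X^R$. In particular $\|Wx^R\|_2^2/n=\|x^R\|_2^2/n$ tends to $E|X'_R|^2$. This
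means that the rows of $Wx^R$ are uniformly square integrable. Since
$\|Wx\|_2^2/n$ is bounded,
\[
E\langle X'_R,X'\rangle=\lim\frac{\langle Wx^R,Wx\rangle}n
=\lim\frac{\langle x^R,x\rangle}n=E\langle X^R,X\rangle .
\]
The $\cT$-average of the law of $ZX'$ is the law of $X$, so $E|X'|^2=E|X|^2$.
Therefore
\[
E|X'-X'_R|^2=E|X-X^R|^2\to0\qquad(R\to\infty).
\]
It follows that $X'$ is $\cT$-invariant and has the covariance of $X$. Hence
$ZX'$ has the law of $X$, and this covariance is $Z$-invariant.

Let $\varphi(t)=Ee^{\im\re\langle t,X\rangle}$, and let $\gamma$ be the
characteristic function of the centred Gaussian law with the same covariance.
This law belongs to $\cG$. The function $h(t)=|\varphi(t)-\gamma(t)|/|t|^2$,
$h(0)=0$, is continuous and vanishes at infinity. Define
$\varphi_{n,R},\gamma_{n,R},h_{n,R}$ in the same way from $X^R_{n,1}$. The
characteristic functions of two centred vectors $X_1,X_2$ differ by at most
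$|t|^2\|X_1-X_2\|_{L^2}(\|X_1\|_{L^2}+\|X_2\|_{L^2})$. Thus $h_{n,R}\to h$
uniformly when $n\to\infty$ and then $R\to\infty$. By telescoping,
\[
\Bigl|\prod_j\varphi_{n,R}(|W_{ij}|t)-\gamma_{n,R}(t)\Bigr|
\le|t|^2\sum_j|W_{ij}|^2h_{n,R}(|W_{ij}|t).
\]
The average over $i$ of the product is the characteristic function of
(\ref{mix}). The characteristic function of $X'$ is $\varphi(Zt)$. In the limit
we obtain
\[
h(Zt)\le\int h(at)\,\omega(da).
\]
If $h\not\equiv0$, choose $Zt$ to be a maximum point of $h$ of least norm. Then
$h(at)<\max h$ for all $a<1$, which contradicts $\omega\ne\delta_1$. So
$h\equiv0$ and the law of $X$ is in $\cG$. This contradicts
$\dist(L(x),\cG)\ge\eps$.
\end{proof}

\begin{theorem}\label{gauss}
Assume {\rm(\ref{q})}. For $R_0>0$ and $0<\eps<1$ there is $\eps'>0$ such that,
for large $n$, the following holds with $P$-probability at least
$1-e^{-\sqrt n}$. Every $x\in H^n$ with $\|x\|_2\le R_0\sqrt n$ and
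$\|x-\bU x\|_2\le\eps'\sqrt n$ satisfies $\dist(L(x),\cG)<\eps$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the event that $|\det(I-zU_k)|\le e^{\sqrt n}$ for all $k$ and
$|z|\le1$. For a polynomial of degree $n$, the squared maximum on the unit circle
is at most $n+1$ times the mean square. So (\ref{second}) gives
$P(\Omega^c)\le K(n+1)^2e^{-2\sqrt n}$. On $\Omega$, Carath\'eodory's inequality
for the Taylor coefficients of $\log\det(I-zU_k)$ gives
$|\Tr U_k^\ell|\le2\ell\sqrt n$.

Take $c_0$ from Lemma \ref{iid} for $R_0+1$ and $\eps/2$. Let $\theta>0$ be
small, and put $\rho=1-\theta^4$, $\tau=\theta^3$ and $\eps'=\theta^4$. The
constants $C$ below do not depend on $\theta$. Let $N$ be an independent standard
complex Gaussian vector in $H^n$, let $p_\tau$ be the density of $\tau N$, and put
\[
\xi=\tau(I-\rho\bU)^{-1}N .
\]
Given $\bU$, the density of $\xi$ is $|\det(I-\rho\bU)|^2p_\tau(x-\rho\bU x)$. On
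$\Omega$ the determinant is at most $e^{C\sqrt n}$, and for large $n$
\[
E(\|\xi\|_2^2\mid\bU)=\frac{\tau^2}{1-\rho^2}
\Bigl(n\dim H+2\re\sum_{\ell\ge1}\rho^\ell\Tr\bU^\ell\Bigr)\le C\theta^2n .
\]
So if $\theta$ is small, the symmetric set $\mathcal C$ of those $N$ for which
$\|\xi\|_2\le\eps\sqrt n/2$ has probability at least $1/2$.

Let $\Omega'\subset\Omega$ be the event that some $\psi$ violates the
conclusion. For such a $\psi$, the vector $u=(I-\rho\bU)\psi/\tau$ has norm at
most $C\theta\sqrt n$. By the symmetry of $\mathcal C$ and Jensen's inequality,
$N-u\in\mathcal C$ with probability at least $\frac12e^{-\|u\|_2^2}$. In that
case $\|\xi-\psi\|_2\le\eps\sqrt n/2$, so $\xi$ belongs to the deterministic set
\[
\mathcal B=\{x:\ \|x\|_2\le(R_0+1)\sqrt n,\ \dist(L(x),\cG)\ge\eps/2\}.
\]
Consequently
\begin{equation}\label{first}
P(\Omega')\le e^{C\theta^2n+o(n)}\int_{\mathcal B}Ep_\tau(x-\rho\bU x)\,dx .
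\end{equation}

For $x\in\mathcal B$, round the rows of $ZWx$ to a cubic lattice of mesh
$\theta^8$, and call the result $\hat x$. Replacing $ZWx$ by $\hat x$ in $\bU x$
changes $\log p_\tau(x-\rho\bU x)$ by at most $C\theta^8n/\tau^2=C\theta^2n$. We
have $\|\hat x\|_2^2\le Cn$, whereas the squared norms of $r$ distinct lattice
points have a sum of order at least $r^{1+1/\dim H}$. So $\hat x$ has at most
$r=o(n/\log n)$ distinct rows. It follows that $\chi=L(\hat x)$ takes only
$e^{o(n)}$ values.

A uniform rearrangement of the rows of $\hat x$ is a sample of $n$ independent
rows of law $\chi$, conditioned to have empirical law $\chi$. This is the most
likely empirical law, so the condition has probability at least
$(n+1)^{-r}=e^{-o(n)}$. Let $\lambda_\chi$ be the law of
$\rho\zeta_1X+\tau N_1$, where $X$ is independent of $\zeta_1,N_1$ and has law
$\chi$. Dropping the conditioning, we bound the integral in (\ref{first}) by
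\[
e^{C\theta^2n+o(n)}\max_\chi\lambda_\chi^{\otimes n}
\{x\in\mathcal B:\ L(\hat x)=\chi\}.
\]
The law $\lambda_\chi$ is $\cT$-invariant, and on the last set
$\dist(L^\circ(ZWx),\lambda_\chi)\le C\theta^3\le c_0$. Lemma \ref{iid} gives
$P(\Omega')\le e^{C\theta^2n-c_0n+o(n)}$. For small $\theta$ this is
exponentially small.
\end{proof}

By (\ref{crude}) with $M=n$ and H\"older's inequality, the exceptional event of
Theorem \ref{gauss} has $P^*$-probability $o(1)$ as well.

\section{Haar distribution of the return matrices}

We shall apply Theorem \ref{gauss} to the extension matrices, so we need a bound
on their size.

\begin{lemma}\label{tight}
Let $k$ be a boundary index and let $\Psi_m$ be the extension matrix of $z_kU_k$
and $J_m$. For fixed $m$, the variables $\|\Psi_m\|_2^2/n$ are tight under $P^*$.
\end{lemma}

\begin{proof}
Put $T_m=\|\Psi_m\|_2^2$, so that $T_n=n$. Consider the step (\ref{step}) at any
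level $m\ge2$. The constants below do not depend on this level. Let $\psi_j$ be
the $j$th column of $\Psi_m$ and $\Psi'$ the matrix of the other columns. Let
$r_i$ be the $i$th row of $S_m^k$, and $r$ the same row without its $j$th entry.
With $\omega=\zeta_k/(1-\zeta_kB_k)$ we have $\Psi_{m-1}=\Psi'+\omega\psi_jr$.
Hence
\[
T_{m-1}-T_m=\bigl(|\omega|^2(1-|B_k|^2)-1\bigr)|\psi_j|^2
+2\re\bigl(\omega\,r\Psi'^*\psi_j\bigr).
\]
Denote this difference by $\Delta T_m$. The numbers $a_j=|\psi_j|^2/T_m$ sum to
$1$, and so do the numbers $b_i=|\Psi_mr_i^*|^2/T_m$. Since
$\Psi'r^*=\Psi_mr_i^*-\bar B_k\psi_j$ and $|\omega|\ge1/2$, we have
$|\Delta|\le C(a_j+b_i)|\omega|^2$.

For the pairs $(i,j)$ with $|B|\le1/2$ we use $(1+\Delta)^\eta\le1+\eta\Delta$.
The mean of $\Delta$ over the phases is zero and $|w_m-1|\le C|B|$. So these
pairs contribute at most
\[
Cm^{-2}\sum_{i,j}|B|(a_j+b_i)\le Cm^{-3/2}
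\]
to $\tE((1+\Delta)^\eta-1\mid\cF_m)$. For the other pairs we use
$(1+\Delta)^\eta\le1+|\Delta|^\eta$. There are at most $4K$ of them in each row
and column. By Lemma \ref{local} they contribute at most
$Cm^{-2}(\sum_ja_j^\eta+\sum_ib_i^\eta)\le Cm^{-1-\eta}$. Both bounds are
summable, so $\tE(T_m/n)^\eta\le C$. The second statement of Theorem \ref{trunc}
transfers the tightness to $P^*$.
\end{proof}

Let $\pi_{n,M}$ be the law of $V_M$ under the probability $Y_{>M}\,dP/EY_{>M}$.

\begin{theorem}\label{haar}
Assume {\rm(\ref{q})} and {\rm(A)}, and fix $M$. Then $\pi_{n,M}$ converges
weakly to the law $\pi_M$ under which the $V^k$ are independent $M\times M$ Haar
unitaries for the boundary indices and zero for the others. Moreover,
$\int Y(V)\,d\pi_{n,M}\to\int Y(V)\,d\pi_M$.
\end{theorem}

\begin{proof}
Take any subsequence along which $\pi_{n,M}$ converges for every $M$, and call
the limits $\pi_M$. We have to identify them.

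Since $Y_{>M}$ is $\cF_M$-measurable, $\pi_{n,M}$ and $\pi_M$ are invariant under
$(V^k)\mapsto(DV^k)$ for diagonal unitaries $D$. Taking $D$ scalar, we see that
some $V^k$ has an eigenvalue within $t$ of $1$ with probability at most $CMt$.
So $Y(V)$ is continuous and positive $\pi_M$-almost everywhere, and by
(\ref{crude}) it is uniformly integrable. This proves the convergence of the
integrals. By (\ref{prod}) it also shows that the law of $V_M$ under $P^*$
converges to
\[
d\pi_M^*=Y(V)\,d\pi_M\Big/\!\int Y(V)\,d\pi_M ,
\]
and that the matrices $(I-V_M^k)^{-1}$ are tight under $P^*$.

\emph{Step 1: invariance under conjugation.} We work under $P^*$. Fix $m$ and put
$J=J_M$, $J'=J_{M+m}\setminus J_M$. For $A=z_kU_k$ let $V'=A[J']$, and let $\Psi$
and $\Psi_*$ be the extension matrices of $A$ and of $A^*$ for $J'$. Formula
(\ref{schur}) and block inversion with respect to $J'$ give
\begin{equation}\label{res}
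(I-V_M^k)^{-1}=\bigl(I-(V^k_{M+m})_{JJ}\bigr)^{-1}
+\bigl(\Psi(I-V')^{-1}\Psi_*^*\bigr)_{JJ}.
\end{equation}
Since the ordering is uniform, an off-diagonal entry of $V^k_{M+m}$ has mean
square at most $1/(M+m-1)$. A diagonal entry has the law of $\zeta_kB_k$ at step
$M+m$, where $\tE|B|^2\le C/m$. By Theorem \ref{trunc}, the first term on the
right of (\ref{res}) therefore tends to $I$ in probability as $m\to\infty$,
uniformly in $n$.

If $|z_k|<1$, then $\Psi(I-V')^{-1}\Psi_*^*$ has bounded norm and rank at most
$m$. Its block at the random set $J$ tends to zero in probability as
$n\to\infty$. Hence $V^k=0$ under $\pi_M^*$, and so under $\pi_M$. From now on we
consider only boundary indices.

Now $A$ is unitary. If $\psi=\Psi v$, then $A\psi$ equals $V'v$ on $J'$ and
equals $\psi$ outside $J'$. So $A\psi$ is the extension of $V'v$ for $A^*$, that
is, $\Psi_*V'=A\Psi$. The last term of (\ref{res}) becomes
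\begin{equation}\label{quad}
\Psi_J\,(I-V')^{-1}V'\,\Psi_J^*,
\end{equation}
where $\Psi_J$ consists of the rows of $\Psi$ indexed by $J$.

Let $x\in H^n$ be the tuple of the matrices $\Psi$. Jointly with the $U_k$, the
set $J'$ has the same law as $J_m$. So $\|x\|_2/\sqrt n$ is tight by Lemma
\ref{tight}, and the middle factor of (\ref{quad}) is tight. The matrix
$(I-A)\Psi$ equals $I-V'$ on $J'$ and vanishes elsewhere, so $\|x-\bU x\|_2$ is
bounded. Theorem \ref{gauss} gives $\dist(L(x),\cG)\to0$ in probability.

Given the $U_k$ and $J'$, the rows of $x$ indexed by $J$ are $M$ independent
samples from $L(x)$, up to $o(1)$ in total variation. Consider any subsequential
joint limit of $L(x)$, the middle factors and the matrices $\Psi_J$.
Conditionally on the first two, the $\Psi_J$ are independent for different $k$,
and each has independent, identically distributed, circularly symmetric Gaussian
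rows. Their conditional law is thus unchanged when they are multiplied from the
left by arbitrary $M\times M$ unitaries $h_k$. This operation conjugates
(\ref{quad}) by $h_k$. Letting $n\to\infty$ and then $m\to\infty$ in
(\ref{res}), we find that $\pi_M^*$ is invariant under
\[
(V^k)\mapsto(h_kV^kh_k^*).
\]
The function $Y(V)$ is invariant and almost everywhere positive, so $\pi_M$ is
invariant too.

\emph{Step 2: invariance under multiplication.} Let $M\ge2$. The tuples $(h_k)$
of unitaries for which $(V^k)\mapsto(h_kV^k)$ preserves $\pi_M$ form a closed
subgroup. It is normal by Step 1, and it contains $(D,\dots,D)$ for diagonal $D$.
So it contains the tuple with a commutator $hDh^*D^*$ in any one place and $I$ in
the others. A closed normal subgroup of $U(M)$ with a non-scalar element contains
$SU(M)$. Hence, given their determinants, the $V^k$ are independent and uniform
on cosets of $SU(M)$.

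\emph{Step 3: the determinants.} Fix a non-zero integer vector $(\ell_k)$ and put
\[
\widehat\pi_M=\int\prod_k(\det V^k)^{\ell_k}\,d\pi_M .
\]
It remains to show that $\widehat\pi_M=0$. Let $b_k$ be the last diagonal entry
of $V^k$. The law $\pi_{M-1}$ is obtained from $\pi_M$ by weighting with
$\prod_k|(1-b_k)^{\alpha_k}|^2$, normalizing, and passing to the return matrices.
This is true for each $n$, and it passes to the limit by the continuity and
uniform integrability used above. For an $M\times M$ unitary,
$\det(I-V)=(-1)^M\det V\,\overline{\det(I-V)}$. So by (\ref{split}) the return
matrix has determinant
\[
-\det V^k\,\frac{1-\bar b_k}{1-b_k}.
\]
By Step 2, the $b_k$ are independent of each other and of the determinants, and
each has the law of an entry of a Haar unitary. Since
$E|b_k|^{2p}=\binom{M+p-1}p^{-1}$, Gauss' hypergeometric sum gives, for fixed
$a,a'$ with $\re(a+a')>-1$,
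\[
E(1-b_k)^a(1-\bar b_k)^{a'}=
\frac{\Gamma(M)\Gamma(M+a+a')}{\Gamma(M+a)\Gamma(M+a')}
=1+\frac{aa'}M+O(M^{-2}).
\]
We use this for $(\alpha_k-\ell_k,\bar\alpha_k+\ell_k)$ and for
$(\alpha_k,\bar\alpha_k)$, and obtain
\[
|\widehat\pi_{M-1}|=|\widehat\pi_M|
\Bigl(1-\frac1M\sum_k\ell_k^2+O(M^{-2})\Bigr).
\]
The factors are at most $1$, and their products over $M_1<M\le M_2$ tend to zero
as $M_2\to\infty$. Since $|\widehat\pi_{M_2}|\le1$, every $\widehat\pi_{M_1}$
vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FH}]
For an $M\times M$ Haar unitary $V$ and $\re\alpha>-1/2$, the formula of Keating
and Snaith \cite{KS} reads
\[
E|\det(I-V)^\alpha|^2=\prod_{m=1}^M
\frac{\Gamma(m)\Gamma(m+2\re\alpha)}{|\Gamma(m+\alpha)|^2}
\sim g(\alpha)M^{|\alpha|^2}\qquad(M\to\infty).
\]
By (\ref{prod}), $EY=EY_{>M}\int Y(V)\,d\pi_{n,M}$. We let $n\to\infty$ and then
$M\to\infty$, and apply Theorems \ref{trunc} and \ref{haar}.
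\end{proof}

\section{Quantum graphs}

In the conjecture of Keating and Snaith the function is fixed and the average is
taken along a line. Here this corresponds to fixing $\sigma$. For
$\re\alpha>-1/2$ and $0<\rho\le1$ put
\[
\mathcal M_\sigma(\rho)=E\bigl(|\det(I-\rho U)^\alpha|^2\bigm|\sigma\bigr).
\]
Suppose that $\alpha>0$ and that $l_1,\dots,l_n$ are rationally independent
lengths. By Weyl's equidistribution theorem, $\mathcal M_\sigma(\rho)$ is also
the mean value over the wave number $t$ when $\zeta_j=e^{\im tl_j}$. Let
\[
F(x)=\sum_{p\ge0}c_px^p,\qquad c_p=\Bigl|\binom\alpha p\Bigr|^2 .
\]

\begin{theorem}\label{quenched}
Assume {\rm(\ref{q})} and fix $\alpha$ with $\re\alpha>-1/2$. Then
\[
\lim_{\rho\uparrow1}\limsup_{n\to\infty}E\left|
\frac{\mathcal M_\sigma(1)}{g(\alpha)n^{|\alpha|^2}}
-(1-\rho^2)^{|\alpha|^2}\mathcal M_\sigma(\rho)\right|^2=0 .
\]
If $q_2\to0$, then $\mathcal M_\sigma(1)/(g(\alpha)n^{|\alpha|^2})\to1$ in $L^2$.
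\end{theorem}

\begin{proof}
Call the two terms $X(1)$ and $X(\rho)$. We apply Theorem \ref{FH} with two
families of one element each. For fixed $\rho_1,\rho_2\in(0,1]$ it gives
\[
EX(\rho_1)X(\rho_2)=\prod_{p+p'\ge2}
\bigl(1-q_{p+p'}\rho_1^{2p}\rho_2^{2p'}\bigr)^{-c_pc_{p'}}+o(1).
\]
By (\ref{q}) and $\sum c_p<\infty$, these products are equicontinuous in
$(\rho_1,\rho_2)$. Expanding the square proves the first statement. If $q_2\to0$,
then $EX(1)$ and $EX(1)^2$ both tend to $1$.
\end{proof}

Now let $W$ be block diagonal with blocks of a fixed size $d\ge2$. Regard the
blocks as vertices, and regard $j$ as a bond leading from the block of $\sigma(j)$
to the block of $j$. This is the configuration model of a directed $d$-regular
graph, and the blocks of $W$ are the scattering matrices at the vertices. A cycle
$\gamma$ is a closed sequence of distinct consecutive bonds $b_1,\dots,b_\ell$,
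taken up to rotation. Its length is $|\gamma|=\ell$ and its amplitude is
$A_\gamma=\prod_tW_{\sigma(b_{t+1})b_t}$, where $b_{\ell+1}=b_1$.

\begin{theorem}
Let $W$ be block diagonal with blocks of fixed size $d$, assume {\rm(\ref{q})},
and fix $\alpha$ with $\re\alpha>-1/2$. Then
\[
\frac{\mathcal M_\sigma(1)}{g(\alpha)n^{|\alpha|^2}}
-(1-\rho^2)^{|\alpha|^2}\prod_{|\gamma|\le L}
F\bigl(\rho^{2|\gamma|}|A_\gamma|^2\bigr)\longrightarrow0
\]
in probability, when first $n\to\infty$, then $L\to\infty$, and then
$\rho\uparrow1$.
\end{theorem}

\begin{proof}
By Theorem \ref{quenched} it suffices to compare $\mathcal M_\sigma(\rho)$ with
the product for a fixed $\rho<1$. The expected number of subgraphs with at most
$2L$ bonds and with more bonds than vertices is $O(1/n)$. We may therefore assume
that the cycles of length at most $L$ are disjoint, and that every closed walk of
length at most $L$ is a repetition of one of them. Their phases
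$\zeta_\gamma=\prod_t\zeta_{b_t}$ are then independent given $\sigma$, and
\[
f(z)=\log\det(I-zU),\qquad
f_L(z)=\sum_{|\gamma|\le L}\log(1-z^{|\gamma|}\zeta_\gamma A_\gamma)
\]
have the same Taylor coefficients up to order $L$. Counting the possible cycles,
we get for fixed $\ell$ and large $n$
\begin{equation}\label{cycles}
E\sum_{|\gamma|=\ell}|A_\gamma|^2\le
\frac{n^\ell}{\ell\,n(n-1)\cdots(n-\ell+1)}\le\frac2\ell .
\end{equation}

Every term of $f_L(\rho)$ of order above $L$ contains at least the second power
of an amplitude. So these terms sum to at most
$\rho^L(1-\rho)^{-1}\sum_{|\gamma|\le L}|A_\gamma|^2$ in modulus, which tends to
zero in probability by (\ref{cycles}). To treat $f$, take $\rho<r<r'<1$. By
Theorem \ref{FH} and rotation invariance, $E|\det(I-zU)|^2$ is bounded on
$|z|=r'$. Hence $\max_{|z|\le r}\re f(z)$ is tight. By Carath\'eodory's
inequality, the terms of $f(\rho)$ of order above $L$ sum to at most $(\rho/r)^L$
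times a tight variable. Thus $f(\rho)-f_L(\rho)\to0$ in probability as
$n\to\infty$ and then $L\to\infty$.

The conditional means of $|e^{\alpha f(\rho)}|^2$ and $|e^{\alpha f_L(\rho)}|^2$
given $\sigma$ are $\mathcal M_\sigma(\rho)$ and the product in the theorem. The
conditional second moment of the first variable is tight by Theorem \ref{FH} with
exponent $2\alpha$. That of the second is at most
$\exp(C\sum_{|\gamma|\le L}\rho^{2|\gamma|}|A_\gamma|^2)$, which is tight in the
same iterated limit by (\ref{cycles}). By the Cauchy--Schwarz inequality, the
difference of the conditional means tends to zero in probability.
\end{proof}

\end{document}
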